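# The Latency Cost of Bounded Participation Backlog in Multi-Channel Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), a round lasts as long as its slowest client–channel pair, and participation ratios are commonly enforced through virtual queues. We ask how much average latency must be sacrificed to keep every queue below a budget $B$. We consider at most $U$ clients, reliable uploads, and fixed normalized delays that depend on both the client and the channel. The worst-case loss has three regimes. For $12\le B\le c\sqrt{\ln U}$ it is $\Theta(1/B)$, so the usual Lyapunov trade-off cannot be improved. For $12\le B\le c\sqrt U$ it is $B^{-3}$ up to a factor $O(\ln^3U)$. For $B\ge C\sqrt{U\ln U}$ it is at most $e^{-cB^2/U}$. The lower bounds hold for every schedule, including those that know all delays. The upper bounds assume known delays. The cubic rate is attained by occasionally exchanging alternating paths between two matchings of similar delay.

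## I. Introduction

An FL server with few channels must choose which clients to hear in each round. Choosing only fast clients shortens the rounds but leaves useful data out of training. Schedulers therefore prescribe a participation ratio for each client and record the service owed to it in a virtual queue. The largest queue length has a direct meaning: it is the largest number of uploads by which any client falls behind its ratio in any time window.

Wei et al. [1] derive such ratios from differential privacy (DP) budgets and data imbalance. They assign channels by max-min matching, with a parameter $V$ that weighs delay against the queues. Their logarithmic regret bound assumes that the largest queue $Q_{\max}$ is below a reward gap, which is at most one. They leave the optimal trade-off between learning performance and latency as future work. We study this trade-off with learning performance represented, as in their scheduler, by the participation queues.

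The standard tool is the drift-plus-penalty method [2]. Under its usual assumptions, it gives excess cost $O(1/V)$ with queues of size $O(V)$. This is a $1/B$ law with instance-dependent constants. It underlies fair combinatorial bandits [3] and fair FL scheduling [4], [5]. Classical converse results, such as the power–delay bound of [6], rely on random arrivals and fading. They do not apply to deterministic participation queues.

From the scheduling side, prescribed frequencies can be followed with error below one for a single channel [7], for identical channels [8], and for the bases of a matroid [9]. These results cover a fixed delay threshold, whereas a latency-optimal schedule mixes many thresholds. Combining them with vector rearrangement [10], [11] gives a loss of $B^{-2}$ up to a logarithm, as we show in Lemma 2. We know of no better general bound, and of no earlier lower bound for this trade-off.

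We show that the correct exponent is three. Our contributions are the following.

- For $12\le B\le c\sqrt U$, we construct instances on which every schedule with backlog at most $B$ loses $\Omega(B^{-3})$ per round. Thus sublinear regret on $N$ channels can require $Q_{\max}=\Omega(\sqrt N)$, even when there is nothing to learn.
- For known delays and reliable uploads, we attain a loss of $O(\ln^3(UB)/B^3)$ on every instance, for all $B\ge12$. No slack in the participation constraints is needed.
- We show that both ends of this law are real. The loss is $\Theta(1/B)$ for $12\le B\le c\sqrt{\ln U}$, and it is at most $e^{-cB^2/N}$ for $B\ge C\sqrt{N\ln U}$.

Section II gives the model and Section III states the limits. Section IV describes the scheduler, Section V analyzes it, and Section VI concludes. The longer proofs are in the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

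## II. System Model

### A. Delay Model

There are $U\ge2$ clients and $N\le U$ channels. Client $i$ has delay $d_{ij}\in[0,1]$ on channel $j$, in units of the round deadline. An *assignment* $a$ is a client–channel matching that covers all channels. Its service vector $x(a)\in\{0,1\}^U$ marks the matched clients, and its delay is
$$d(a)=\max_{(i,j)\in a}d_{ij}.$$
A *schedule* is a sequence of assignments $a(1),a(2),\ldots$, and we write $x(t)=x(a(t))$. Every scheduled upload is received.

This is the deterministic, reliable case of the model in [1]. For random delays, taking $d_{ij}$ to be one minus the mean reward gives the max-min criterion of [1], with the minimum taken over scheduled clients.

### B. Participation Queues

The ratios $\beta\in[0,1]^U$ satisfy $\sum_i\beta_i\le N$. The queues start at zero and evolve as
$$Q_i(t)=[Q_i(t-1)+\beta_i-x_i(t)]^+.$$
The *backlog* of a schedule is $\sup_{i,t}Q_i(t)$. Define the deviation $D(t)=\sum_{s\le t}(x(s)-\beta)$. Unrolling the recursion gives
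$$Q_i(t)=M_i(t)-D_i(t),\qquad M_i(t)=\max_{0\le s\le t}D_i(s).\tag{1}$$
Hence the backlog is at most $B$ exactly when each client $i$ is served at least $\beta_iL-B$ times in every window of $L$ rounds, for every $L$. Also, if $\|D(t)\|_\infty\le b$ for all $t$, then the backlog is at most $2b$.

### C. Problem Formulation

The best average delay under the long-term constraints alone is
$$d^\star=\min_\lambda\sum_a\lambda_ad(a)\quad\text{s.t.}\quad\sum_a\lambda_ax(a)\ge\beta,\tag{2}$$
where $\lambda$ is a probability distribution on assignments. The regret is
$$R(T)=\sum_{t\le T}\big(d(a(t))-d^\star\big).$$
The *latency gap* of an instance is the infimum of $\limsup_TR(T)/T$ over schedules with backlog at most $B$. Let $G(U,B)$ be the supremum of this gap over instances with at most $U$ clients.

## III. Limits of the Latency–Backlog Trade-off

**Theorem 1.** *Let $U\ge2$ and $B\ge12$. In the model of Section II:*

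*(a)* $G(U,B)\le C\min\{1/B,\ \ln^3(UB)/B^3\}$.

*(b) If $B\le c\sqrt U$, then $G(U,B)\ge c\min\{B,\sqrt{\ln(U/B^2)}\}/B^3$.*

*(c) If $B\le c\sqrt{\ln U}$, then $G(U,B)\ge c/B$.*

*(d) If $B\ge C\sqrt{N\ln U}$, then every instance with $U$ clients and $N$ channels has gap at most $e^{-cB^2/N}$.*

For example, if $B=U^\theta$ with fixed $0<\theta<1/2$, then $G(U,B)=B^{-3+o(1)}$. Part (b) also shows that some logarithmic factor is necessary in this range. The lower bounds follow from two finite-horizon statements.

**Theorem 2.** *Let $B\ge1$, and let $h$ be an integer with $1\le h\le B^2$. There is an instance with $N=\Theta(B^22^h)$ channels and at most $3N$ clients on which every schedule with backlog at most $B$ satisfies*
$$R(T)\ge c\,\frac{\sqrt h}{B^3}\,T-5B\qquad\text{for all }T.$$

*Proof:* See Appendix A.

**Theorem 3.** *Let $B\ge1$. There is an instance with at most $2^{CB^2}$ clients on which every schedule with backlog at most $B$ satisfies $R(T)\ge cT/B-CB^2$ for all $T$.*

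*Proof:* See Appendix B.

Both theorems hold for each individual sequence of assignments. They therefore cover randomized and learning policies, every choice of $V$, and every matching routine. Taking $h=1$ shows that no regret bound that is sublinear on all instances can be combined with $Q_{\max}\le c\sqrt N$.

**Remark 1 (DP budgets suffice).** Suppose that clients have the same data statistics and training parameters and differ only in their budgets $\epsilon_i$. The rule in [1] then makes $\beta_i$ proportional to $\epsilon_i$, with total $N$, before clipping at one. It can thus produce any $\beta\in(0,1]^U$ with sum $N$. Our instances have this form after deleting clients with $\beta_i=0$. This deletion only restricts the scheduler, and the proofs still apply.

## IV. Stratified Scheduling with Path Exchanges

Fix a basic optimal solution $\lambda$ of (2). It is supported on at most $U+1$ assignments. Raising $\beta$ can only increase the queues, so in all upper bounds we assume $\beta=\sum_a\lambda_ax(a)$.

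### A. Rounding Fractional Assignments

A *fractional assignment* is a nonnegative $U\times N$ matrix $z$ with column sums one and row sums at most one. Let $x(z)$ be its vector of row sums. The next lemma is a standard integrality argument of the kind used in [8], [9].

**Lemma 1.** *For fractional assignments $z(1),z(2),\ldots$, there are assignments $a(t)$, each contained in the support of $z(t)$, such that for all $t$,*
$$\Big\|\sum_{s\le t}\big(x(a(s))-x(z(s))\big)\Big\|_\infty<1.$$

*Proof:* Fix a horizon $T$ and give each channel–time node $(j,t)$ unit supply. Send $z_{ij}(t)$ from $(j,t)$ to a node $(i,t)$, and $x_i(z(t))$ from $(i,t)$ to a node $(i,t)'$. Send $\sum_{s\le t}x_i(z(s))$ from $(i,t)'$ to $(i,t+1)'$, where all nodes $(i,T+1)'$ are identified with the sink. By flow integrality, some integral flow lies between the floor and ceiling of this flow on every arc. It defines the required assignments. König's lemma gives the infinite sequence. ∎

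**Remark 2 (the maximum is essential).** If the cost of a round were the *sum* of its delays, the gap would be zero at $B=2$. To see this, round the constant sequence given by an optimal fractional assignment. By complementary slackness, $d_{ij}=\nu_i+\omega_j$ on its support, for some dual variables $\nu,\omega$. The regret is then at most $\sum_i|\nu_i|$ for all $T$.

### B. Delay Strata

Sort the support of a distribution by delay and cut it into $n$ consecutive *strata* of mass $1/n$, splitting atoms if needed. Stratum $k$ has mean service vector $\beta^k$, mean delay $\mu_k$, and a delay range of length $\delta_k$. Note that $\sum_k\delta_k\le1$.

An order of the strata is *$b$-balanced* if every prefix sum of the vectors $\beta^k-\frac1n\sum_l\beta^l$ has $\ell_\infty$ norm at most $b$.

**Lemma 2.** *If $n$ strata of $\lambda$ have a $b$-balanced order, then the gap at budget $2b+2$ is at most $1/n$. For any distribution and $b\ge2$, such an order exists whenever $n\le\max\{b,\ b^2/\ln(Ub)\}$.*

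*Proof:* Cycle through the mean assignment matrices of the strata and apply Lemma 1. The deviation is at most $b+1$. A round of stratum $k$ has delay at most $\mu_k+\delta_k$, so the average delay is at most $d^\star+1/n$.

If $n\le b$, every order is balanced. Otherwise take a random order. By Hoeffding's inequality for sampling without replacement [12], it fails with probability at most $2Une^{-2b^2/n}\le2/(U\ln(Ub))<1$. ∎

### C. Path Exchanges

To go beyond $B^{-2}$, we pay the extra delay $\delta_k$ in only a small fraction $\rho$ of the rounds. The other rounds use a random member of the stratum.

Let $a,a'$ be assignments. Each channel has degree zero or two in their symmetric difference. Every path of that difference therefore joins a client served only by $a$ to a client served only by $a'$. Let $\mathcal P(a,a')$ be the set of these disjoint endpoint pairs.

By choosing the edges of $a$ or of $a'$ separately on each path, we can serve either endpoint of each pair, together with all common clients. The resulting assignment is contained in $a\cup a'$. Merging matchings in this way is familiar from switch scheduling [13].

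**Algorithm 1: Stratified Scheduling with Path Exchanges**

*Input:* $n$ ordered strata, $b\ge1$ and $\rho\in(0,1]$. Set $Z(0)=0$. In round $t$:

1. Let $k$ be the next stratum in cyclic order. Draw $a$ and $a'$ independently from it.
2. If $\|Z(t-1)\|_\infty>b$, use $a$. Otherwise use $a$ with probability $1-\rho$, and perform an exchange with probability $\rho$.
3. In an exchange, treat the pairs $\{i,i'\}\in\mathcal P(a,a')$ independently. Serve $i$ with probability
$$\frac12-\frac{Z_i(t-1)-Z_{i'}(t-1)}{4b},$$
and serve $i'$ otherwise.
4. Set $Z(t)=Z(t-1)+x(t)-\beta^k$.

## V. Performance Analysis

### A. Finite Horizon

**Theorem 4.** *If $n$ divides $T$, the expected average delay of Algorithm 1 over $T$ rounds is at most $\frac1n\sum_k\mu_k+\rho/n$. Moreover,*
$$\Pr\Big\{\max_{t\le T}\|Z(t)\|_\infty>b\Big\}\le2UT\exp\Big(-\frac{\rho b}{25\ln U}\Big).$$

*Proof:* See Appendix C.

Up to logarithms, we can take $n\approx b^2$ and $\rho\approx1/b$. The loss $\rho/n$ is then $b^{-3}$.

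The proof draws on load balancing. A linear two-choice rule is analyzed as a stopped linear recursion in [14], and rounding errors are controlled by a telescoping quadratic potential in [15]. Here the errors on different pairs can be fully correlated, because a whole matching is sampled at once. We therefore telescope the entropy, which controls an $\ell_1$ gradient. Entropy is used in this way for random walks in [16] and for electrical flows in [17].

### B. Infinite Horizon

A backlog bound must hold forever, so the rare failures of Algorithm 1 have to be removed.

**Theorem 5.** *Let $b\ge2$ be an integer and $\Lambda=\ln(Ub)$. Every instance has a schedule with backlog at most $4b+4$ and long-run average delay at most $d^\star+603\Lambda^3/b^3$.*

*Proof:* See Appendix D.

### C. Proof of Theorem 1

For (a), take $b=\lfloor(B-4)/4\rfloor$, and use Theorem 5 or Lemma 2 with $n=b$.

For (b), let $C_1B^22^h$ bound the number of clients in Theorem 2, and choose
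$$h=\min\{\lfloor B^2\rfloor,\ \lfloor\log_2(U/(C_1B^2))\rfloor\}.$$
If $U\ge2C_1B^2$, then $h\ge1$ and $h\ge c\min\{B^2,\ln(U/B^2)\}$. Part (c) follows directly from Theorem 3.

For (d), we use Banaszczyk's prefix bound [10] together with Chobanyan's transference [11]. They state that $n$ vectors in the Euclidean unit ball of $\mathbb R^U$ with sum zero can be ordered so that all prefix sums have $\ell_\infty$ norm at most $C\sqrt{\ln(nU)}$. Since $\|\beta^k-\beta\|_2^2\le2N$, the strata have a $C\sqrt{N\ln(nU)}$-balanced order. Apply the first part of Lemma 2 with $n=\lceil e^{cB^2/N}\rceil$. ∎

## VI. Conclusion

For fixed delays and reliable uploads, we have determined the worst-case latency cost of a backlog budget $12\le B\le c\sqrt U$ up to logarithmic factors. For $B\le c\sqrt{\ln U}$, we have determined it up to constants. The cost comes from waiting for the slowest client, and it persists under full knowledge of the channels.

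The results are asymptotic and the constants have not been optimized. The exact logarithmic factor in the cubic regime remains open. So do the additional costs of learning the delays and of dropped uploads.

## Appendix A: Proof of Theorem 2

### 1) Ladder instances

Both lower bounds start from pairwise edge-disjoint assignments $a^1,\ldots,a^n$, called *rungs*, and a constant $\kappa>1$. Put $x^k=x(a^k)$ and $\beta=\frac1n\sum_kx^k$. Edges of $a^k$ have delay $k/(\kappa n)$, and all other edges have delay one.

The *level* of round $t$ is $\ell_t=\kappa n\,d(a(t))$. Call the round *regular* if it uses only rung edges. In a regular round, $\ell_t$ is the highest rung used. In any other round, $\ell_t=\kappa n$. The uniform distribution on the rungs is feasible in (2), so
$$R(T)\ge\frac1{\kappa n}\sum_{t\le T}\Big(\ell_t-\frac{n+1}2\Big).\tag{3}$$

We will make any sequence of whole rungs unbalanced. The scheduler must then run some channels below the level that it pays for, and this wasted capacity becomes regret.

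### 2) Construction

Let $\kappa=259$, and let $n$ be the least multiple of $2h$ with $\sqrt n\ge516B$. Since $h\le B^2$, we have $\sqrt n\le517B$. Write $[m]=\{1,\ldots,m\}$.

- The clients are $(y,u)\in[258n]\times\{\pm1\}^h$. We call $y$ the position and $u$ the label.
- The channels are $(j,v)\in[257n]\times\{\pm1\}^{h-1}$.

Thus $U=258n2^h$, $N=257n2^{h-1}$, and $2N\le U\le3N$.

Split the positions $n+1,\ldots,257n$ into $256n/h$ blocks of $h$ consecutive positions. Each block $r$ has signs $\sigma_{r,1},\ldots,\sigma_{r,n}$, chosen below. Put $\sigma(y,k)=\sigma_{r,k}$ if $y$ lies in block $r$, and $\sigma(y,k)=1$ outside the blocks. Let $\bar k\in[h]$ be congruent to $k$ modulo $h$.

In rung $k$, channel $(j,v)$ serves the client at position $j+k$ whose label is $(v,\sigma(j+k,k))$ with coordinates $\bar k$ and $h$ exchanged. This defines edge-disjoint assignments with two properties.

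- **(F1)** At each position of block $r$, rung $k$ serves exactly the labels with $u_{\bar k}=\sigma_{r,k}$.
- **(F2)** The labels served by one channel on consecutive rungs differ in at most three coordinates.

### 3) Choice of signs

For $z\in\mathbb Z_{\ge0}^n$ with $\sum_kz_k=n/2$, a block $r$, and $m\in[h]$, define
$$X_{r,m}(z)=\sum_{k:\,\bar k=m}\sigma_{r,k}\big(z_k-\tfrac12\big).$$
We claim that the signs can be chosen so that
$$\sum_{r,m}|X_{r,m}(z)|\ge8n\sqrt{n/h}\quad\text{for every such }z.\tag{4}$$

Choose the signs independently and uniformly. For fixed $z$, the $256n$ sums are independent. Each satisfies $\mathbb EX^2\ge n/(4h)$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $|X|\ge\frac14\sqrt{n/h}$ with probability at least $3/16$.

By Hoeffding's inequality, at least $32n$ of the sums are this large, except with probability $e^{-2n}$. There are at most $2^{3n/2}<e^{2n}$ vectors $z$, which proves the claim.

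### 4) A test vector for each window

Fix a schedule with backlog at most $B$, and put $k_t=\min\{\ell_t,n\}$. Consider a window $I=(s,s']$ of $n/2$ rounds. Let $z_k$ count the rounds of $I$ with $k_t=k$, and let $g_{r,m}\in\{\pm1\}$ be the sign of $X_{r,m}(z)$.

If $y$ is the $q$-th position of block $r$, set
$$w_y=\frac{\min\{q,h+1-q\}}h,\qquad\phi(y,u)=w_y\sum_{m=1}^hg_{r,m}u_m.$$
Set $\phi=0$ outside the blocks. Then $\|\phi\|_\infty\le h$, and Cauchy–Schwarz gives $\|\phi\|_1\le U\sqrt h$. The weights in each block sum to the same number $\bar w\ge h/4$.

Since $\sum_{t\in I}(x^{k_t}-\beta)=\sum_k(z_k-\frac12)x^k$, property (F1) and (4) give
$$\sum_{t\in I}\langle\phi,x^{k_t}-\beta\rangle=2^{h-1}\bar w\sum_{r,m}|X_{r,m}(z)|\ge\frac{U\sqrt{nh}}{258}.\tag{5}$$
For the actual service, (1) and $0\le Q_i\le B$ give
$$\sum_{t\in I}\langle\phi,x(t)-\beta\rangle\le BU\sqrt h+h\|M(s')-M(s)\|_1.\tag{6}$$

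When a channel moves up one rung, the value of $\phi$ at its client changes by at most $7$. Indeed, within a block the weight contributes at most $1$, and by (F2) the label contributes at most $6$. If the two positions are not in a common block, both values have magnitude at most $1$.

### 5) The cost of corrections

Let $y_{j,v}(t)$ be the position served by channel $(j,v)$ in round $t$. Define the *waste*
$$e_t=N\ell_t-\sum_{j,v}\big(y_{j,v}(t)-j\big).$$
In a regular round, $e_t$ is the total number of rungs by which the channels lie below $\ell_t$. In any other round, $e_t\ge nN\ge2hN$. In both cases,
$$e_t\ge0,\qquad\langle\phi,x^{k_t}-x(t)\rangle\le7e_t.$$
Subtracting (6) from (5) and using $B\le\sqrt n/516$, we obtain
$$7\sum_{t\in I}e_t\ge\frac{U\sqrt{nh}}{516}-h\|M(s')-M(s)\|_1.$$

The vector $M$ is nonnegative and nondecreasing. Since $\sum_iD_i(T)=0$, we also have $\|M(T)\|_1=\sum_iQ_i(T)\le UB$. Summing over consecutive windows gives
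$$7\sum_{t\le T}e_t\ge\Big\lfloor\frac{2T}n\Big\rfloor\frac{N\sqrt{nh}}{258}-3hNB.\tag{7}$$

Finally, let $\pi(y,u)=y$. By construction, $\langle\pi,\beta\rangle=\sum_{j,v}j+N(n+1)/2$. Using (3) and $D_i(T)\ge-B$,
$$\sum_{t\le T}e_t=N\sum_{t\le T}\Big(\ell_t-\frac{n+1}2\Big)-\langle\pi,D(T)\rangle\le259nN\big(R(T)+3B\big).\tag{8}$$
Together, (7) and (8) yield $R(T)\ge cT\sqrt h/n^{3/2}-5B$. The theorem follows because $\sqrt n\le517B$. ∎

## Appendix B: Proof of Theorem 3

We use a ladder instance with $\kappa=8$ and $n=2\lceil24B\rceil$. As in the lower bound for general set systems in [9], any short list of rungs will miss some client. Here we must also prevent the scheduler from repairing the miss with a lower rung. We do this by placing $n$ successive misses along the same channels.

For each table $\sigma\in\{\pm\}^{\{n+1,\ldots,2n\}\times[n]}$, create a separate component with clients $[3n]\times\{\pm\}$ and channels $[2n]$. Extend the table by $+$ to the other positions. In rung $k$, channel $j$ serves the client $(j+k,\sigma_{j+k,k})$ of its component. There are $6n2^{n^2}\le2^{CB^2}$ clients in total.

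Take any $n^2/2$ consecutive rounds and split them into $n$ windows of length $n/2$. Put $y_r=2n+1-r$. Select the component in which $\sigma_{y_r,k}=-$ exactly when some round of window $r$ has level $k$. In that component, let
$$S_r=\{(y,\pm):y>y_r\}\cup\{(y_r,+)\}.$$

Rung $k$ serves $2n-y_r+k+\mathbf 1\{\sigma_{y_r,k}=+\}$ members of $S_r$. At least half of the entries in row $y_r$ are $+$, so
$$\sum_{i\in S_r}\beta_i\ge2n-y_r+\frac{n+1}2+\frac12.$$

Consider a regular round $t$ of window $r$. A channel with $j+\ell_t\le y_r$ serves either a position below $y_r$ or the client $(y_r,-)$. Hence at most $2n-y_r+\ell_t$ members of $S_r$ are served. The same bound holds in other rounds, since $|S_r|\le6n<\ell_t$. Therefore
$$\sum_{i\in S_r}\big(x_i(t)-\beta_i\big)\le\ell_t-\frac{n+1}2-\frac12.$$

Sum this inequality over all $n^2/2$ rounds. The sets $S_r$ increase with $r$, so each client contributes to the left side over a single interval of rounds. By (1), its contribution is at least $-B$. Thus
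$$\sum_t\Big(\ell_t-\frac{n+1}2\Big)\ge\frac{n^2}4-6nB\ge\frac{n^2}8.$$
Apply this to consecutive groups of $n^2/2$ rounds. Each leftover round contributes at least $-1$ to the right side of (3), so $R(T)\ge T/(32n)-n^2$. ∎

## Appendix C: Proof of Theorem 4

An exchange in stratum $k$ has delay at most $\max\{d(a),d(a')\}\le d(a)+\delta_k$. The expected delay of the round is therefore at most $\mu_k+\rho\delta_k$. Averaging over a cycle proves the first claim.

### 1) A linear recursion

Let $A=A(a,a')$ be the matrix that averages the two coordinates of each pair in $\mathcal P(a,a')$ and fixes all other coordinates. Put $\gamma=\rho/(2b)$ and
$$W_t=(1-\gamma)I+\gamma\,\mathbb EA,$$
where the expectation is over two independent draws from the stratum $k$ of round $t$. The matrix $W_t$ is deterministic, symmetric and doubly stochastic.

Let $\tau$ be the first time at which $\|Z(\tau)\|_\infty>b$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. For $t\le\tau$, Step 3 of the algorithm gives
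$$\mathbb E_tx(t)=\beta^k-\gamma(I-\mathbb EA)Z(t-1).$$
Define the martingale differences $\xi(t)=(x(t)-\mathbb E_tx(t))\mathbf 1\{t\le\tau\}$. Then
$$Z(t)=W_tZ(t-1)+\xi(t)\qquad(t\le\tau).$$

Fix a client $i$ and a time $s\le T$. Let $p_s$ be the point mass at $i$, and set $p_{t-1}=W_tp_t$ for $t\le s$. These are deterministic probability vectors. On the event $s\le\tau$,
$$Z_i(s)=\sum_{t\le s}\langle p_t,\xi(t)\rangle.\tag{9}$$
Each term has magnitude at most one, because $\langle p_t,x(t)\rangle\in[0,1]$.

### 2) The variance of one round

Write $p=p_t$ and
$$Y_t=\|p-Ap\|_1=\sum_{\{l,l'\}\in\mathcal P(a,a')}|p(l)-p(l')|.$$
The vectors $x(a)$, $x(a')$ and $x(t)$ agree outside the pairs, and each selects one client from every pair. Their inner products with $p$ thus differ by at most $Y_t$. Since $a$ and $a'$ are independent,
$$\operatorname{Var}\langle p,x(a)\rangle=\tfrac12\mathbb E\langle p,x(a)-x(a')\rangle^2\le\tfrac12\mathbb EY_t^2.$$
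It follows that
$$\mathbb E_t\langle p,\xi(t)\rangle^2\le\mathbb E_t\langle p,x(t)-\beta^k\rangle^2\le2\mathbb EY_t^2+2\operatorname{Var}\langle p,x(a)\rangle\le3\mathbb EY_t^2.\tag{10}$$

### 3) Summing the variances

Let $H$ be Shannon entropy in nats. The vector $Ap$ is constant on each pair and has the same mass there as $p$. With Pinsker's inequality, this gives
$$H(Ap)-H(p)=\mathrm{KL}(p\,\|\,Ap)\ge Y_t^2/2.$$
By concavity of $H$,
$$H(p_{t-1})-H(p_t)\ge\frac\gamma2\,\mathbb EY_t^2.$$
These differences telescope, and $0\le H\le\ln U$. By (10), the conditional variances of the terms in (9) sum to at most
$$v=\frac{6\ln U}\gamma=\frac{12b\ln U}\rho.$$

Freedman's inequality [18] applies to a martingale that starts at zero, has increments bounded by one, and has total conditional variance at most $v$. It bounds the probability of magnitude at least $b$ by $2\exp(-b^2/(2v+2b/3))$. Here this is at most $2\exp(-\rho b/(25\ln U))$.

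If $\tau\le T$, the sum in (9) has magnitude above $b$ for $s=\tau$ and some $i$. A union bound over $i$ and $s$ finishes the proof. ∎

## Appendix D: Proof of Theorem 5

Let $n=\max\{1,\lfloor b^2/\Lambda\rfloor\}$. Since $\Lambda>1$, we have $b^2/(2\Lambda)\le n\le b^2$. If $b<300\Lambda^2$, the schedule of Lemma 2 already loses at most $2\Lambda/b^2\le600\Lambda^3/b^3$. Assume therefore that $\rho=300\Lambda^2/b\le1$.

### 1) Discretization

Put $K=(U+1)b^3$ and define
$$P=\sum_a\lfloor K\lambda_a\rfloor,\qquad\lambda'_a=\lfloor K\lambda_a\rfloor/P,\qquad\alpha=P/K.$$
The support of $\lambda$ has size at most $U+1$, so $\alpha\ge1-b^{-3}$. We can write $\lambda=\alpha\lambda'+(1-\alpha)\lambda''$ for some distribution $\lambda''$.

Let $\beta'$ and $\beta''$ be the mean service vectors of $\lambda'$ and $\lambda''$, and let $d'$ be the mean delay of $\lambda'$. Then $P\beta'$ is integral and $\alpha d'\le d^\star$.

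### 2) A successful run

Run Algorithm 1 on $n$ strata of $\lambda'$, in a $b$-balanced order, for $T=nPb^4\le2Ub^9$ rounds. By Theorem 4, the probability that $\|Z(t)\|_\infty$ exceeds $b$ during the run is at most
$$4U^2b^9(Ub)^{-12}\le b^{-3}.$$
Average delays lie in $[0,1]$, so conditioning on success raises their expectation by at most $b^{-3}$. Fix a successful run with average delay at most $d'+\rho/n+b^{-3}$.

Its deviation from the ratios $\beta'$ never exceeds $2b$. Its final deviation is $Z(T)$, which is integral and has coordinate sum zero.

### 3) Returning to zero

If $\beta'_i\in\{0,1\}$, then client $i$ was never served or always served, so $Z_i(T)=0$. Every other client has $1/P\le\beta'_i\le1-1/P$. With $T_1=bP$, the vector
$$\hat\beta=\beta'-Z(T)/T_1$$
therefore lies in $[0,1]^U$ and has sum $N$.

Append $T_1$ rounds obtained from Lemma 1 with $z_{ij}=\hat\beta_i/N$. During these rounds the deviation is at most $b+1\le2b$. At the end it is integral and of magnitude below one, so it is zero.

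Repeat these $T+T_1$ rounds forever. Since $T_1/T\le b^{-3}$, this periodic schedule has deviation at most $2b$ from $\beta'$ and average delay at most $d'+\rho/n+2b^{-3}$.

### 4) Restoring the remainder

Lemma 1 gives a second schedule with deviation below one from $\beta''$. Interleave the two so that exactly $\lfloor\alpha t\rfloor$ of the first $t$ rounds come from the periodic schedule. Then
$$\|D(t)\|_\infty\le2b+1+\big\|(\lfloor\alpha t\rfloor-\alpha t)(\beta'-\beta'')\big\|_\infty\le2b+2,$$
so the backlog is at most $4b+4$. The long-run average delay is at most
$$\alpha\big(d'+\rho/n+2b^{-3}\big)+(1-\alpha)\le d^\star+\frac{600\Lambda^3+3}{b^3}\le d^\star+\frac{603\Lambda^3}{b^3}.\qquad∎$$
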